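\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conc}{\operatorname{conc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Levels versus rules in ExSpliNet:\\ A sharp hierarchy in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much expressive power each level of an ExSpliNet tree provides. We consider functions of finitely many additive features of $D$ variables and compute the limit of the best $L_2$-error as $D\to\infty$. A probabilistic network with $L$ levels and $D^\alpha$ rules, where $2\alpha$ is not an integer, is exactly as accurate in the limit as sums of nonnegative functions of $L+\lfloor2\alpha\rfloor$ linear forms in the features. In particular, a single rule with $K$ levels can require $\Theta(D^{(K-L)/2})$ rules with $L<K$ levels, whatever the inner functions and the number of trees. The same order holds for signed weights and a fixed number of trees. The proof is based on a conditional Littlewood--Offord inequality.
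\end{abstract}

\section{Introduction}
A common way to avoid the curse of dimensionality is to assume that the target depends on its many variables only through a few features. The model \emph{ExSpliNet} of Fakhoury, Fakhoury, and Speleers \cite{FFS} is built on this assumption. It computes functions of the form
\begin{equation}\label{eq:intro}
\sum_{t=1}^T\Phi_t\Biggl(\sum_{d=1}^D\Psi_{t,1,d}(x_d),\ldots,\sum_{d=1}^D\Psi_{t,L,d}(x_d)\Biggr),
\end{equation}
with univariate splines $\Psi_{t,\ell,d}$ and $L$-variate tensor-product splines $\Phi_t$. The hyperparameter $L$ distinguishes it from a Kolmogorov network. Universality was proved in \cite{FFS} for $L=1$ and $L=D$, and the study of the range $1<L<D$ was left open.

\subsection{Interpretability of tree ensembles}
Each summand in \eqref{eq:intro} can be read as a soft decision tree with $L$ levels, in the sense of \cite{Alkhoury,Kontschieder}. A tensor-product B-spline is a conjunction of $L$ soft conditions, and together with its weight it forms a \emph{rule}. In the probabilistic reading of \cite{FFS}, the weight is the probability of a class given those conditions. Such a model is easy to inspect when its rules are short and few. This raises the question of how many additional rules are needed when the rules are made shorter.

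Probabilities cannot cancel each other. The lack of cancellation is known to be costly in arithmetic circuits \cite{Valiant} and in mixture models \cite{Loconte}. Those models, however, do not have trainable inner functions feeding a nonlinear gate.

\subsection{Expressivity of Kolmogorov networks}
By Kolmogorov's theorem \cite{Kolmogorov}, one level and $2D+1$ trees represent every continuous function if the inner and outer functions are arbitrary continuous functions. Spline versions were proposed in \cite{Igelnik,Liu}. Recent work on these networks treats universality \cite{Ismailov} and lower bounds based on the VC-dimension \cite{Ni}. It does not compare different values of $L$. For linear inner functions, \eqref{eq:intro} is a sum of generalized ridge functions \cite{Pinkus}, and the effect of $L$ on approximation rates is known \cite{Geuchen}.

Nonlinear inner functions change the problem, because they can store several quantities in the digits of one number. This idea underlies Kolmogorov's construction, and it is also used to merge symmetric gates in Boolean circuits \cite{Beigel}. A tree with $L$ levels can therefore depend on more than $L$ features. A lower bound has to take every encoding of this kind into account.

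\subsection{Concentration of sums of independent variables}
For a uniformly distributed input, the inner sums in \eqref{eq:intro} are sums of independent random variables, and a rule is active when they fall into a box. Littlewood--Offord theory studies the probability of this event. Esseen \cite{Esseen} and Hal\'asz \cite{Halasz} bounded it by Fourier analysis. The inverse theorems of Tao and Vu \cite{TaoVu} and of Nguyen and Vu \cite{NguyenVu} show, for sums of fixed vectors with random signs, that a probability of order $D^{-\alpha}$ forces most of the vectors to lie near a generalized arithmetic progression of bounded rank. Each dimension of the progression accounts for a factor $\sqrt D$.

We borrow from these works Esseen's inequality and the idea of adding resonant frequencies many times. The question we face is different from theirs. We need the law of \emph{other} additive features given that a rule is active, with an error that is small relative to the probability of the rule. That probability may be far below the maximal probability of a box of the same size.

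\subsection{Contributions of the paper}
We consider targets $g(S(x))$, where $S$ consists of $K$ normalized additive features to which each variable contributes $O(D^{-1/2})$. Let $e_\kappa$ be the distance, in $L_2$ of the Gaussian measure, from $g$ to the sums of nonnegative functions of $\kappa$ linear forms. Our main result (Theorem~\ref{thm:main}) says that the best error of a probabilistic network with $L$ levels and $n_D$ rules tends to $e_\kappa$ whenever
$$D^{(\kappa-L)/2}\ll n_D\ll D^{(\kappa+1-L)/2},\qquad L\le\kappa<K.$$
Thus the error is a step function of the exponent of $n_D$, with jumps only at multiples of $1/2$. One more level has exactly the effect of $\sqrt D$ times more rules. The number of trees and the complexity of the inner functions are unrestricted.

It follows that the levels form a strict hierarchy. For every nonzero $g\geq0$ with compact support and every sufficiently small error, the least number of rules has the exact order $D^{(K-L)/2}$, without logarithmic factors. With signed weights and enough trees, a number of rules independent of $D$ suffices. Hence $D^{(K-L)/2}$ is also the exact price of the probabilistic interpretation for these targets.

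We prove the corresponding theorem for bounded signed weights and a fixed number of trees. For $L=1$ it determines the order of the number of outer coefficients that a two-layer spline Kolmogorov network of fixed width needs.

The main tool is Proposition~\ref{pro:key}. Informally, it states that a rule whose probability is much larger than $D^{-(\kappa+1-L)/2}$ carries information about at most $\kappa$ linear forms in $S$.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:targets} introduces the targets and the limit classes. In Section~\ref{sec:upper} we replace levels by rules. Section~\ref{sec:key} contains the estimate for a single rule, and Section~\ref{sec:main} derives the expressive power results. An example is given in Section~\ref{sec:example}, and open questions are listed in Section~\ref{sec:conclusion}.

\section{Preliminaries on B-splines and ExSpliNet}\label{sec:prelim}
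For $M>q\ge1$, let $B_{M,q,m}$, $m=1,\ldots,M$, be the B-splines of degree $q$ on the uniform partition of $[0,1]$ into $M-q$ intervals, with end knots of multiplicity $q+1$. We use the following standard facts \cite{deBoor}. These functions are nonnegative and sum to one. Each is supported on at most $q+1$ consecutive intervals and has Lipschitz constant at most $q(M-q)$. Only the first is nonzero at $0$, and only the last is nonzero at $1$. The \emph{Schoenberg spline} of a function has as coefficients the values of that function at the Greville abscissae. Each abscissa lies in the support of the corresponding B-spline.

An ExSpliNet function with one output is
\begin{equation}\label{eq:model}
E(x)=\sum_{t=1}^T\sum_{m_1,\ldots,m_L}w^t_{m_1,\ldots,m_L}\prod_{\ell=1}^LB_{M_\ell,q_\ell,m_\ell}\bigl(y_{t,\ell}(x)\bigr),\qquad x\in[0,1]^D,
\end{equation}
where
\begin{equation}\label{eq:inner}
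y_{t,\ell}(x)=\sum_{d=1}^D\sum_{i=1}^{N_\ell}v^{t,\ell,d}_iB_{N_\ell,p_\ell,i}(x_d),\qquad v_i^{t,\ell,d}\ge0,\qquad\sum_{d=1}^D\max_iv^{t,\ell,d}_i\le1.
\end{equation}
The degrees $p_\ell,q_\ell\ge1$ are fixed throughout, while $N_\ell$ and $M_\ell$ are arbitrary. A \emph{rule} is a term of \eqref{eq:model} with a nonzero outer weight $w^t_{m_1,\ldots,m_L}$.

\begin{definition}
The class $\mathcal N_L^+(n)$ of probabilistic networks consists of the functions \eqref{eq:model} with at most $n$ rules, outer weights in $[0,1]$, and any number of trees. The class $\mathcal N_L^T(n)$ consists of the functions \eqref{eq:model} with at most $n$ rules, outer weights in $[-1,1]$, and $T$ trees.
\end{definition}

We regard $x$ as uniformly distributed on $[0,1]^D$ and write $\|\cdot\|$ for the corresponding $L_2$-norm. A map is \emph{additive} if it has the form $\psi(x)=\sum_d\psi_d(x_d)$ with measurable $\psi_d$. For $I\subseteq\{1,\ldots,D\}$ we set $\psi_I:=\sum_{d\in I}\psi_d$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the volume of a set. We will repeatedly use
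\begin{equation}\label{eq:exp}
e^z\le1+z+z^2e^{|z|},\qquad z\in\R.
\end{equation}

\section{Target functions and limit classes}\label{sec:targets}
In this section we describe the functions to be approximated and the classes that appear in the limit. We fix $K\ge1$, and denote by $\gamma$ the standard Gaussian measure on $\R^K$ and by $\|\cdot\|_\gamma$ the norm of $L_2(\gamma)$.

\subsection{Balanced features}
\begin{definition}
An additive map $S(x)=\sum_d\phi_d(x_d)$ into $\R^K$ is $\tau$-balanced if
$$\EE\phi_d=0,\qquad\sum_{d=1}^D\EE\phi_d\phi_d^{\top}=I_K,\qquad|\phi_d|\le\tau.$$
A balanced sequence is a sequence of $\tau_D$-balanced maps $S_D:[0,1]^D\to\R^K$ with $\tau_D=O(D^{-1/2})$, where $D$ runs through an infinite set of positive integers.
\end{definition}

Our targets are the functions $g(S_D)$, where $g:\R^K\to\R$ is always assumed to be bounded and almost everywhere continuous. For $\theta\in\R^K$ we set
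$$\Lambda_\theta(x):=\prod_{d=1}^D\bigl(1+\theta\cdot\phi_d(x_d)\bigr),\qquad\mathrm e_\theta(s):=e^{\theta\cdot s-|\theta|^2/2}.$$
Recall that the functions $\mathrm e_\theta$ span a dense subspace of $L_2(\gamma)$.

\begin{lemma}\label{lem:limit}
Let $S_D$ be a balanced sequence and $R>0$.
\begin{enumerate}
\item[(a)] $S_D$ converges in law to $\gamma$, and $\EE e^{R|S_D|}$ is bounded.
\item[(b)] $\Xi_D:=\sup_{|\theta|\le R}|\Lambda_\theta-\mathrm e_\theta(S_D)|$ tends to zero in $L_2$.
\item[(c)] Let $\|E_D\|$ be bounded. There are a subsequence and $G\in L_2(\gamma)$, called the profile of $E_D$, such that $\EE[E_Dh(S_D)]\to\int Gh\dd\gamma$ for every continuous $h$ of at most exponential growth. Moreover, $\|g-G\|_\gamma\le\liminf\|g(S_D)-E_D\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lindeberg's theorem and \eqref{eq:exp}. For (b), let $\Gamma:=\sum_d\phi_d\phi_d^\top$. In the Frobenius norm, $\EE|\Gamma-I_K|^2\le K\tau_D^2$. Uniformly for $|\theta|\le R$ we have
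$$\log\Lambda_\theta=\theta\cdot S_D-\tfrac12\bigl(1+O(R\tau_D)\bigr)\theta^\top\Gamma\theta.$$
Hence $\Xi_D\to0$ in probability. Since $\Xi_D\le e^{R|S_D|}$ for large $D$, part (a) gives convergence in $L_2$.

For (c), choose a subsequence along which $(S_D,E_D)$ converges in law to a pair $(S_\infty,E_\infty)$, and put $G(S_\infty):=\EE[E_\infty\mid S_\infty]$. The variables $E_Dh(S_D)$ are bounded in $L_{3/2}$, so their expectations converge. The last claim follows from the inequalities of Jensen and Fatou.
\end{proof}

\subsection{Sums of ridge functions}
Let $P_V$ be the orthogonal projection onto a subspace $V\subseteq\R^K$. A \emph{$\kappa$-ridge function} is a function in $L_2(\gamma)$ that depends only on $P_Vs$ for some $V$ of dimension $\kappa$. The conditional expectation of $\mathrm e_\theta$ given $P_Vs$ is $\mathrm e_{P_V\theta}$. Therefore, $G\in L_2(\gamma)$ depends only on $P_Vs$ if and only if
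\begin{equation}\label{eq:ridge}
\int G\,\mathrm e_\theta\dd\gamma=\int G\,\mathrm e_{P_V\theta}\dd\gamma\qquad\text{for all }\theta\in\R^K.
\end{equation}

\begin{definition}
For $1\le\kappa\le K$, the class $\mathcal R^+_\kappa$ is the closure in $L_2(\gamma)$ of the finite sums of nonnegative $\kappa$-ridge functions. The class $\mathcal R^T_\kappa$ consists of the sums of $T$ $\kappa$-ridge functions with values in $[-1,1]$.
\end{definition}

Both classes increase with $\kappa$. The class $\mathcal R^+_K$ contains every $g\ge0$, and $\mathcal R^T_K$ contains every $g$ with $|g|\le T$. The next proposition shows that $K-1$ linear forms are not enough.

\begin{proposition}\label{pro:strict}
Let $K\geq2$ and $\|g\|_\gamma>0$.
\begin{enumerate}
\item[(a)] If $g\ge0$ vanishes outside a closed set $Z$ containing no line, then $\dist(g,\mathcal R^+_{K-1})>0$.
\item[(b)] If $g$ has compact support, then $\dist(g,\mathcal R^T_{K-1})>0$ for every $T$.
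\end{enumerate}
\end{proposition}
\begin{proof}
(a) Choose a closed ball $\mathbb B$ with $\int_{\mathbb B}g\dd\gamma>0$. Equip each line with the conditional measure of $\gamma$. The measure of the part of the line outside $Z$ is a positive, lower semicontinuous function of the line. So it is at least some $c>0$ on the compact set of lines meeting $\mathbb B$. The function $h:=\one_{\mathbb B}-c^{-1}\one_{\R^K\setminus Z}$ then has a nonpositive integral over every line. Consequently, $\int hG\dd\gamma\le0$ for all $G\in\mathcal R_{K-1}^+$, whereas $\int hg\dd\gamma>0$.

(b) The class $\mathcal R^T_{K-1}$ is closed. Indeed, given a convergent sequence, we may assume that the $T$ subspaces converge and that the $T$ summands converge weakly, and \eqref{eq:ridge} passes to the limit. Each element of the class is annihilated, as a distribution, by a product of $T$ directional derivatives. A nonzero function with compact support does not have this property, because its Fourier transform is entire.
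\end{proof}

\section{Simulation of levels by rules}\label{sec:upper}
We now show that a factor $\sqrt D$ in the number of rules pays for one level. We use the digit encoding mentioned in the introduction. Since the rounding errors of different variables are independent, $O(\sqrt D)$ values per digit are enough.

\begin{proposition}\label{pro:upper}
Let $L\le\kappa$, let $G:\R^\kappa\to[-1,1]$ be continuous with compact support, and let $\epsilon>0$. There is a constant $C$ with the following property. For every $D$ and every additive map $F:[0,1]^D\to\R^\kappa$ with $\|F_i\|\le1$, $i=1,\ldots,\kappa$, there is a single tree $E$ with $L$ levels and at most $CD^{(\kappa-L)/2}$ rules such that $\|G(F)-E\|\le\epsilon$. Its outer weights are values of $G$. Any sufficiently large $M_\ell$, and then any sufficiently large $N_\ell$, can be used.
\end{proposition}
\begin{proof}
Let $0<\eta<1$, and let $R\geq1$ be such that $G$ vanishes outside $[-R,R]^\kappa$. Set $k:=\kappa-L$ and $\lambda:=\eta/\sqrt D$. Approximate each summand of $F_i$, within $\lambda$ in $L_2$, by a step function with values in $\lambda\Z$. The total error has variance at most $D\lambda^2=\eta^2$. After adding a multiple of $\lambda$ to one summand, its mean is at most $\lambda$ in absolute value. We obtain additive maps $n_i:[0,1]^D\to\Z$ with $\|F_i-\lambda n_i\|\le2\eta$.

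Let $J:=\lceil R/\lambda\rceil$. The linear map $c(a):=\sum_{i=1}^k(2J+1)^{i-1}a_i$ is injective on $\{-J,\ldots,J\}^k$. With $\mathbf e:=(1,0,\ldots,0)\in\R^L$, define
\begin{align*}
\psi&:=\lambda(n_{k+1},\ldots,n_\kappa)+4R\,c(n_1,\ldots,n_k)\mathbf e,\\
\Phi(z)&:=\sum_{a\in\{-J,\ldots,J\}^k}G\bigl(\lambda a,\,z-4R\,c(a)\mathbf e\bigr),\qquad z\in\R^L.
\end{align*}
The map $\psi$ is additive. The terms of $\Phi$ are supported in $(2J+1)^k$ cubes of side $2R$ at mutual distance at least $2R$. Thus $|\Phi|\le1$, and $\Phi$ has a modulus of continuity independent of $D$. We have $\Phi(\psi)=G(\lambda n_1,\ldots,\lambda n_\kappa)$ whenever all $|\lambda n_i|\le R$, which fails with probability at most $9\kappa/R^2$. So we can fix $\eta$ and $R$, depending only on $G$ and $\epsilon$, such that $\|G(F)-\Phi(\psi)\|\le\epsilon/3$.

Next, fix $h>0$. Subtract from each summand of the $\ell$-th component of $\psi$ its minimum, and divide by $h(M_\ell-q_\ell)$. For large $M_\ell$ the new summands are nonnegative and their maxima sum to at most one. One knot interval now corresponds to the length $h$ in the old coordinates. Replace $\Phi$ by its tensor-product Schoenberg spline in the new coordinates. The uniform error is at most $\epsilon/3$ for some $h$ independent of $D$, and each of the cubes contributes a bounded number of nonzero weights.

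Finally, replace the inner step functions by their Schoenberg splines. These satisfy \eqref{eq:inner} and converge almost everywhere as $N_\ell\to\infty$. By bounded convergence, the additional error is eventually at most $\epsilon/3$.
\end{proof}

\section{Resolving power of a single rule}\label{sec:key}
In this section we show that no choice of inner functions does better than the digit encoding. We fix $L\le\kappa<K$ and set
$$j:=\kappa+1-L.$$
We also fix a $\tau$-balanced map $S$ with $\tau\le1$ and an arbitrary additive map $\psi:[0,1]^D\to\R^L$. The letter $C$ denotes constants depending only on $K$ and on the radius $R$ introduced below. Constants $C_\eta$ may also depend on $\eta$.

\subsection{The main estimate}
Let $U,U_1,U_2,\ldots$ be independent random vectors in $\R^L$ whose coordinates are independent and have a fixed even $C^\infty$ density supported in $[-1/2,1/2]$. Following a classical construction \cite[Section~1.3]{Hormander}, let $b$ be the density of $\sum_{i\ge1}i^{-2}U_i$. Then $b(y)=\prod_\ell b_0(y_\ell)$, where $b_0$ is a smooth even density supported in $[-1,1]$. For every $m\ge1$ we have
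\begin{equation}\label{eq:bump}
b(y)=\EE\,b^{(m)}\Bigl(y+\sum_{i=1}^m\delta_iU_i\Bigr),\qquad\delta_i:=(m+i)^{-2},\qquad0\le b^{(m)}\le C\one_{[-1,1]^L}.
\end{equation}
Here $b^{(m)}$ is the density of the series without its terms of index $m+1,\ldots,2m$. In Section~\ref{sec:main} we will decompose B-splines into rescaled copies of $b$.

Let $R\ge1$ satisfy $R\tau\le1/4$. For $|\theta|\le R$, the function $\Lambda_\theta$ is the density of a product probability measure $\PP_\theta$ on $[0,1]^D$. We define
$$u_z(\theta):=\EE_\theta\,b(\psi-z),\qquad z\in\R^L.$$

\begin{proposition}\label{pro:key}
There is a subspace $V\subseteq\R^K$ of dimension $\kappa$, independent of $R$, such that for all $\eta>0$, $z\in\R^L$, and $|\theta|\le R$,
\begin{equation}\label{eq:key}
|u_z(\theta)-u_z(P_V\theta)|\le\eta\,u_z(\theta)+C_\eta\tau^j.
\end{equation}
\end{proposition}

We first obtain $V$ from a volume argument in frequency space. We then show that, for a small random group of variables, the partial sum of $\psi$ says little about the part of $S$ orthogonal to $V$. Adding up many independent groups gives an exponential tail bound, which yields the relative error in \eqref{eq:key}.

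\subsection{Resonant frequencies}
Let $x'$ be an independent copy of $x$, and let $\Delta_d:=\psi_d(x_d)-\psi_d(x_d')$. For $\xi\in\R^L$ we set
$$H(\xi):=\sum_{d=1}^D\EE\bigl[1-\cos(\xi\cdot\Delta_d)\bigr],\qquad\beta(\xi):=\sum_{d=1}^D\EE\bigl[\phi_d(x_d)\sin(\xi\cdot\Delta_d)\bigr]\in\R^K.$$
Since $1-\cos a=2\sin^2(a/2)$, Minkowski's inequality shows that the even function $|\xi|_*:=(H(\xi)+|\xi|^2)^{1/2}$ is subadditive. The set $\mathcal B_r:=\{\xi:|\xi|_*\le r\}$ is compact and contains a neighborhood of the origin. The map $\beta$ is odd and continuous, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
|\beta(\xi)|\le\sqrt{2H(\xi)}.
\end{equation}
From $|\sin(a+a')-\sin a-\sin a'|\le4|\sin(a/2)\sin(a'/2)|$ we get in the same way $|\beta(\xi+\xi')-\beta(\xi)-\beta(\xi')|\le2\tau|\xi|_*|\xi'|_*$. By induction,
\begin{equation}\label{eq:additive}
\Bigl|\beta\Bigl(\sum_i\xi_i\Bigr)-\sum_i\beta(\xi_i)\Bigr|\le\tau\Bigl(\sum_i|\xi_i|_*\Bigr)^2.
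\end{equation}

\begin{lemma}\label{lem:width}
For every $r\ge1$ there are a subspace $V$ of dimension $\kappa$ and $\rho\geq0$ such that $\dist(\beta(\xi),V)\le\rho$ for all $\xi\in\mathcal B_r$, and
$$\rho^2\le Cr^3\bigl(\tau^j/|\mathcal B_r|\bigr)^{1/K}.$$
\end{lemma}
\begin{proof}
Choose $\xi_0,\ldots,\xi_\kappa\in\mathcal B_r$ to maximize the $(\kappa+1)$-dimensional volume spanned by the vectors $\beta_i:=\beta(\xi_i)$. If this volume is zero, we can take $\rho=0$. Otherwise, let $\rho$ be the least distance from one of the $\beta_i$ to the span of the others, and let $V$ be the corresponding span. By maximality, $\dist(\beta(\xi),V)\le\rho$ on $\mathcal B_r$. Moreover, $\rho\le\sqrt2\,r$, and $|\sum_in_i\beta_i|\ge\rho|n|_\infty$ for all $n\in\Z^{\kappa+1}$.

Write $\xi(n):=\sum_in_i\xi_i$ and $J:=\rho/(2\tau K^2r^2)$. By \eqref{eq:additive},
$$|\beta(\xi(n))|\ge\rho|n|_\infty-\tau K^2r^2|n|_\infty^2\ge\rho|n|_\infty/2\qquad\text{if }|n|_\infty\le J.$$
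Let $h:=\lceil6r/\rho\rceil\le8r/\rho$ and $N:=\lfloor J/h\rfloor+1$. For distinct $n,n'\in h\{0,\ldots,N-1\}^{\kappa+1}$ we obtain $|\beta(\xi(n-n'))|\ge3r$, so that $|\xi(n)-\xi(n')|_*>2r$ by \eqref{eq:beta}. The $N^{\kappa+1}$ sets $\xi(n)+\mathcal B_r$ are therefore disjoint. They lie in a Euclidean ball of radius $KhNr$ in $\R^L$. Since $N\ge J/h$, we conclude that
$$|\mathcal B_r|\le C(hr)^L(h/J)^j\le C\tau^jr^{L+j}(r/\rho)^{L+2j}\le C\tau^jr^K(r/\rho)^{2K}.\qedhere$$
\end{proof}

\subsection{Choice of the scale}\label{sec:scale}
For $0<\sigma\le1$ we set
$$Q(\sigma):=\int_{\R^L}e^{-\sigma H(\xi)-|\xi|^2}\dd\xi\le\pi^{L/2}.$$
The function $e^{-\sigma H}$ is the characteristic function of a compound Poisson vector $W_\sigma$. Hence, for $a>0$,
\begin{equation}\label{eq:gauss}
\int e^{-\sigma H-a|\xi|^2}\dd\xi=(\pi/a)^{L/2}\,\EE e^{-|W_\sigma|^2/(4a)}\le\max(1,a^{-L/2})\,Q(\sigma).
\end{equation}
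For $a\le1$ the inequality follows from the middle expression, and for $a\geq1$ from the left one. Writing $(1+y)^{-L}$ as a multiple of $\int_0^\infty a^{L-1}e^{-a}e^{-ay}\dd a$, we deduce
\begin{equation}\label{eq:poly}
\int e^{-\sigma H}(1+|\delta\xi|^2)^{-L}\dd\xi\le C\delta^{-L}Q(\sigma),\qquad0<\delta\le1.
\end{equation}

Let $A:=K(5L+10)$, and let $\sigma_0$ maximize $\sigma^AQ(\sigma)$ on $(0,1]$. We put $Q_0:=Q(\sigma_0)$ and $X:=\sigma_0^AQ_0/\tau^j$. Then
\begin{equation}\label{eq:max}
Q(\sigma)\le(\sigma_0/\sigma)^AQ_0=\sigma^{-A}X\tau^j,\qquad0<\sigma\le1.
\end{equation}
Together with \eqref{eq:gauss}, this gives
\begin{equation}\label{eq:doubling}
\int e^{-(\sigma_0H+|\xi|^2)/2}\dd\xi\le CQ_0.
\end{equation}

The case of bounded $X$ will be easy. Until the end of Section~\ref{sec:groups} we assume that $X\ge X_0$, where $X_0\ge1$ is a large constant depending only on $K$. Choose an even integer $m$ such that $\mu:=m\sigma_0$ satisfies
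\begin{equation}\label{eq:mu}
X^{1/(6AK)}\le\mu\le3X^{1/(6AK)}.
\end{equation}
Set $r:=m^{L+3}\mu^A$, and let $V$ and $\rho$ be given by Lemma~\ref{lem:width}.

Outside $\mathcal B_r$ we have $\sigma_0H+|\xi|^2\ge\sigma_0r^2\ge\mu$. So \eqref{eq:doubling} implies $Q_0\le|\mathcal B_r|+Ce^{-\mu/2}Q_0$, and we choose $X_0$ such that $|\mathcal B_r|\ge Q_0/2$. Let
$$\omega:=(\tau^j/Q_0)^{1/K}=\sigma_0^{5L+10}X^{-1/K}.$$
Then $\rho^2\le Cr^3\omega$. We also have $\tau\le C\omega$, because $j\le K$ and $Q_0\le C$. By \eqref{eq:mu},
$$m^{2L+1}\mu^{A+1}r^3\omega=\mu^{4A+5L+11}X^{-1/K}\le C.$$
Using the definition of $r$ once more, we arrive at
\begin{equation}\label{eq:parameters}
m^{2L}\mu^A\bigl(\tau^2+\rho^2+m^4r^{-2}\bigr)\le\frac C{m\mu},\qquad m\tau\le C.
\end{equation}

\subsection{Small groups of variables}\label{sec:groups}
Fix $|\theta|\le R$ and a unit vector $v\perp V$. From here to the end of Section~\ref{sec:key}, $x$ and $x'$ have law $\PP_\theta$, while $H$ and $\beta$ keep their meaning. Define
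$$\zeta_d:=\frac{v\cdot\phi_d(x_d)}{1+\theta\cdot\phi_d(x_d)},\qquad\zeta_I:=\sum_{d\in I}\zeta_d.$$
The $\zeta_d$ are independent, have mean zero, and satisfy $|\zeta_d|\le2\tau$ and $\sum_d\EE_\theta\zeta_d^2\le2$. Differentiation of $\Lambda_\theta$ gives
\begin{equation}\label{eq:derivative}
\partial_vu_z(\theta)=\EE_\theta\Bigl[b(\psi-z)\sum_d\zeta_d\Bigr].
\end{equation}
Let $c_d:=\EE_\theta e^{i\xi\cdot\psi_d}$ and $h_d:=1-|c_d|^2=\EE_\theta[1-\cos(\xi\cdot\Delta_d)]$. The density of $(x_d,x_d')$ lies in $[1/2,2]$, so
\begin{equation}\label{eq:compare}
H/2\le\sum_dh_d\le2H.
\end{equation}

\begin{lemma}\label{lem:group}
Let $I$ contain each index independently with probability $1/m$, let $(2m)^{-2}\le\delta\le m^{-2}$, and let $Y:=\psi_I+\delta U$. Then $Z:=\EE[\zeta_I\mid I,Y]$ satisfies
$$\EE|Z|\le C(m\mu)^{-1/2}.$$
\end{lemma}
\begin{proof}
Let $k_\delta$ be the density of $\delta U$, and set $f_I(y):=\EE_\theta[\zeta_Ik_\delta(y-\psi_I)]$. Then $\EE[\,|Z|\mid I]=\int|f_I|$. We bound $f_I$ in $L_2(\R^L)$ and show that it is essentially supported on a set of small volume.

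\emph{The $L_2$-bound.} Let $a_d:=\EE_\theta[\zeta_de^{i\xi\cdot\psi_d}]$. This is a covariance, so $|a_d|\le2\tau\sqrt{h_d}$. We have $\EE_\theta[\zeta_Ie^{i\xi\cdot\psi_I}]=\sum_{d\in I}a_d\prod_{d'\in I\setminus\{d\}}c_{d'}$. Expanding the squared modulus and averaging over $I$, we get
\begin{equation}\label{eq:expand}
\EE_I\bigl|\EE_\theta[\zeta_Ie^{i\xi\cdot\psi_I}]\bigr|^2\le\prod_d\Bigl(1-\frac{h_d}m\Bigr)\Biggl(\frac1{m^2}\Bigl|\sum_d\frac{a_d\bar c_d}{1-h_d/m}\Bigr|^2+\frac2m\sum_d|a_d|^2\Biggr).
\end{equation}
Omitting the denominator changes the $d$-th term of the first sum by at most $2\tau h_d$. The real part of $a_d\bar c_d$ is $\EE_\theta[\zeta_d(\cos(\xi\cdot\Delta_d)-1)]$, which is at most $2\tau h_d$ in absolute value. The imaginary part is
$$\iint v\cdot\phi_d(x_d)\,\bigl(1+\theta\cdot\phi_d(x'_d)\bigr)\sin(\xi\cdot\Delta_d)\dd x_d\dd x'_d,$$
and the sum of these differs from $v\cdot\beta(\xi)$ by at most $R\tau\sqrt{2H}$. Now $|v\cdot\beta|\le\rho$ on $\mathcal B_r$, and \eqref{eq:beta} holds everywhere. By \eqref{eq:compare}, the product in \eqref{eq:expand} is at most $e^{-H/(2m)}$, and it absorbs powers of $H/m$. The right-hand side of \eqref{eq:expand} is therefore at most
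$$Ce^{-H/(4m)}\bigl(\tau^2+\rho^2+\one_{\{\xi\notin\mathcal B_r\}}\bigr).$$
We have $|\hat k_\delta(\xi)|^2\le C(1+|\delta\xi|^2)^{-L-1}$. Outside $\mathcal B_r$ we also have $e^{-H/(8m)}(1+|\delta\xi|^2)^{-1}\le8(\delta r)^{-2}$, since $\delta^2\le1/m$. Plancherel's theorem, \eqref{eq:poly}, \eqref{eq:max}, and \eqref{eq:parameters} give
\begin{equation}\label{eq:L2}
\EE_I\int f_I^2\le C\delta^{-L}Q\Bigl(\frac1{8m}\Bigr)\bigl(\tau^2+\rho^2+(\delta r)^{-2}\bigr)\le\frac{CQ_0}{m\mu}.
\end{equation}

\emph{The essential support.} The function $h(y):=\int e^{-\sigma_0H-|\xi|^2}\cos(\xi\cdot y)\dd\xi$ is $(2\pi)^L$ times a probability density, and $h\le h(0)=Q_0$. So $\Omega:=\{h\ge Q_0/2\}$ has volume at most $C/Q_0$. The characteristic function of $W:=Y-\psi_I(x')$, with $I$ random, is
$$\hat k_\delta(\xi)\prod_d\Bigl(1-\frac{h_d}m\Bigr)\ge1-\frac{2H}m-\delta^2|\xi|^2\ge1-\frac2\mu\bigl(\sigma_0H+|\xi|^2\bigr).$$
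By \eqref{eq:doubling}, it follows that $\EE[h(0)-h(W)]\le CQ_0/\mu$. Markov's inequality yields $\PP(W\notin\Omega)\le C/\mu$.

Finally, split $\int|f_I|$ into the integrals over $\psi_I(x')+\Omega$ and over its complement, and average over $I$ and $x'$. By the Cauchy--Schwarz inequality,
$$\EE|Z|\le\Bigl(|\Omega|\,\EE_I\int f_I^2\Bigr)^{1/2}+\bigl(\EE\zeta_I^2\cdot\PP(W\notin\Omega)\bigr)^{1/2}.$$
The claim follows from \eqref{eq:L2} and $\EE\zeta_I^2\le2/m$.
\end{proof}

\subsection{Proof of the main estimate}
\begin{proof}[Proof of Proposition~\ref{pro:key}]
It suffices to prove that
\begin{equation}\label{eq:gradient}
|\partial_vu_z(\theta)|\le\eta\,u_z(\theta)+C_\eta\tau^j
\end{equation}
for all $\eta>0$, $|\theta|\le R$, and unit vectors $v\perp V$. Indeed, $\log(u_z+C_\eta\tau^j/\eta)$ then varies by at most $\eta R$ on the segment from $P_V\theta$ to $\theta$, which gives \eqref{eq:key} after a change of $\eta$.

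For a set of indices $J$, let $\conc(J):=\sup_y\PP_\theta(\psi_J\in y+[-1,1]^L)$. Majorizing the indicator of the cube by a Gaussian gives Esseen's inequality
$$\conc(J)\le C\int e^{-|\xi|^2}\prod_{d\in J}|c_d|\dd\xi.$$
We have $(1+|c_d|)/2\le e^{-h_d/4}$. For a uniformly random $J$, \eqref{eq:compare} and \eqref{eq:max} thus imply
\begin{equation}\label{eq:conc}
\EE_J\conc(J)\le CQ(1/8)\le CX\tau^j.
\end{equation}
Neither \eqref{eq:derivative} nor \eqref{eq:conc} requires $X\ge X_0$. By independence, \eqref{eq:derivative} gives
$$|\partial_vu_z(\theta)|\le C\conc(J^c)\,\EE_\theta|\zeta_J|+C\conc(J)\,\EE_\theta|\zeta_{J^c}|.$$
If $X<X_0$, averaging over $J$ proves \eqref{eq:gradient} for any choice of $V$.

Suppose now that $X\ge X_0$, and take $V$ from Section~\ref{sec:scale}. Assign the indices independently and uniformly to groups $I_1,\ldots,I_m$. Set
$$Y_i:=\psi_{I_i}+\delta_iU_i,\qquad Z_i:=\EE[\zeta_{I_i}\mid I_i,Y_i].$$
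The variable $\sqrt m\,\zeta_{I_i}$ is a sum of independent centered terms with total variance at most $2$, and these terms are bounded by $C$ because of \eqref{eq:parameters}. By \eqref{eq:exp} and Jensen's inequality, $\bar Z_i:=\sqrt m\,|Z_i|$ satisfies $\EE e^{3\bar Z_i}\le C$. Lemma~\ref{lem:group} then gives
$$\EE\bigl[\bar Z_i^2e^{\bar Z_i}\bigr]\le(\EE\bar Z_i)^{1/2}\bigl(\EE\bigl[\bar Z_i^3e^{2\bar Z_i}\bigr]\bigr)^{1/2}\le C\mu^{-1/4}.$$
Let $\lambda:=\mu^{1/8}$, so that $1\le\lambda\le\sqrt m$, and let $J:=I_1\cup\cdots\cup I_{m/2}$. By the last estimate, \eqref{eq:conc}, and Markov's inequality, we can fix a partition for which
\begin{equation}\label{eq:partition}
\sum_{i=1}^m\lambda^2\,\EE\bigl[Z_i^2e^{\lambda|Z_i|}\bigr]\le C,\qquad\conc(J)+\conc(J^c)\le CX\tau^j.
\end{equation}

For this partition, the pairs $(\zeta_{I_i},Y_i)$ are independent and the $Z_i$ are centered. Put $F:=b^{(m)}(\sum_iY_i-z)$, $Z':=\sum_{i\le m/2}Z_i$, and $Z'':=\sum_{i>m/2}Z_i$. From \eqref{eq:bump} and \eqref{eq:derivative} we obtain
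$$u_z(\theta)=\EE F,\qquad\partial_vu_z(\theta)=\EE[FZ']+\EE[FZ''].$$
By \eqref{eq:exp} and \eqref{eq:partition}, we have $\EE e^{\lambda|Z'|}\le C$. Moreover, $\EE[F\mid Y_1,\ldots,Y_{m/2}]\le C\conc(J^c)$. The elementary inequality $|Z'|\le\eta/2+2e^{-\lambda\eta/4}e^{\lambda|Z'|}$ now yields
$$|\EE[FZ']|\le\frac\eta2\,u_z(\theta)+CXe^{-\lambda\eta/4}\tau^j.$$
The same holds for $Z''$. By \eqref{eq:mu}, $\lambda$ is at least a fixed positive power of $X$, so $Xe^{-\lambda\eta/4}\le C_\eta$. This proves \eqref{eq:gradient}.
\end{proof}

\section{Expressive power results}\label{sec:main}
We now pass from the bump $b$ to B-splines, and from one rule to a network. In this section constants may also depend on the degrees.

\subsection{Decomposition of the gates}
Rescale the $\ell$-th feature by $M_\ell-q_\ell$, so that the outer knot spacing is one. Extend the first and the last B-spline by even reflection at the endpoint where they are nonzero, and extend by zero elsewhere. We call the resulting functions on $\R$ \emph{gates}. A gate of degree $q$ is $q$-Lipschitz and is positive precisely on an interval of length at most $q+1$. The gates of one level sum to at most one.

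\begin{lemma}\label{lem:gate}
Let $B$ be a gate of degree $q$, let $0<\lambda\le1/(4q)$, and let $\epsilon>0$. There is a finite sum $\tilde B(y)=\sum_ia_ib_0((y-z_i)/r_i)$ with $a_i\ge0$ and $\sum_ia_i\le C/\lambda$ such that $|\tilde B-B|\le C\lambda B+\epsilon$ on $\R$.
\end{lemma}
\begin{proof}
Consider
$$B^*(y):=\frac1\lambda\int_{\{B>0\}}b_0\Bigl(\frac{y-z}{\lambda B(z)}\Bigr)\dd z.$$
If the integrand is nonzero, then $|B(z)-B(y)|\le q\lambda B(z)$, so that $B(y)>0$ and $|y-z|\le2\lambda B(y)$. On the latter range, $B(z)/B(y)=1+O(\lambda)$. The substitution $z=y-\lambda B(y)s$ gives
$$B^*(y)=B(y)\int_{-2}^2b_0\bigl(s(1+O(\lambda))\bigr)\dd s=B(y)\bigl(1+O(\lambda)\bigr).$$
Restricting the integral that defines $B^*$ to a large compact subinterval of $\{B>0\}$ and taking a fine Riemann sum changes it by at most $\epsilon$, uniformly in $y$.
\end{proof}

\subsection{The limit of the best error}
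We are ready for the main result. The symbol $\bullet$ stands either for $+$ or for a fixed number of trees $T$, and
$$e^\bullet_\kappa:=\dist(g,\mathcal R^\bullet_\kappa).$$

\begin{theorem}\label{thm:main}
Let $S_D$ be a balanced sequence, let $g:\R^K\to\R$ be bounded and almost everywhere continuous, and let $1\le L\le\kappa\le K$.
\begin{enumerate}
\item[(i)] For every $\epsilon>e_\kappa^\bullet$ there is $C$ such that $\dist\bigl(g(S_D),\mathcal N^\bullet_L(CD^{(\kappa-L)/2})\bigr)<\epsilon$ for all large $D$.
\item[(ii)] If $\kappa<K$ and $n_D=o(D^{(\kappa+1-L)/2})$, then $\liminf_{D\to\infty}\dist\bigl(g(S_D),\mathcal N^\bullet_L(n_D)\bigr)\ge e^\bullet_\kappa$.
\end{enumerate}
In particular, if $n_D$ is as in (ii) and $n_D/D^{(\kappa-L)/2}\to\infty$, then
$$\lim_{D\to\infty}\dist\bigl(g(S_D),\mathcal N^\bullet_L(n_D)\bigr)=\dist(g,\mathcal R^\bullet_\kappa).$$
\end{theorem}
\begin{proof}
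For (i), choose a finite sum $G(s)=\sum_tG_t(\Pi_ts)$ with $\|g-G\|_\gamma<\epsilon$, where the $\kappa\times K$ matrices $\Pi_t$ have orthonormal rows and the $G_t$ are continuous with compact support. In the probabilistic case we may take $0\le G_t\le1$, by splitting terms. In the signed case we take $T$ terms with $|G_t|\le1$. By Lemma~\ref{lem:limit}(a), $\|g(S_D)-G(S_D)\|\to\|g-G\|_\gamma$. It remains to apply Proposition~\ref{pro:upper} to each term, with common values of $M_\ell$ and $N_\ell$.

We turn to (ii). Pass to a subsequence and choose $E_D\in\mathcal N_L^\bullet(n_D)$ whose errors converge to the lower limit. Then $\|E_D\|$ is bounded. With $j=\kappa+1-L$, we can choose $\lambda_D\to0$ so slowly that
\begin{equation}\label{eq:slow}
\lambda_D^{-L}n_D\tau_D^j\to0.
\end{equation}
By Lemma~\ref{lem:limit}(c), it suffices to find $\tilde E_D$ with $\|\tilde E_D-E_D\|\to0$ whose profile, along a further subsequence, belongs to $\mathcal R^\bullet_\kappa$.

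\emph{Signed weights.} Write one tree as $\Phi(y(x))$, where $y$ is the rescaled feature map and $\Phi$ is extended to $\R^L$ by means of the gates. Then $|\Phi|\le1$, $\Phi$ is $C$-Lipschitz, and $\int|\Phi|\le Cn_D$. We replace the tree by
$$F_D(x):=\int\Phi(\lambda_Dz)\,b\bigl(y(x)/\lambda_D-z\bigr)\dd z.$$
This changes it by $O(\lambda_D)$, and $|F_D|\le1$. Let $V_D$ be the subspace given by Proposition~\ref{pro:key} for $\psi=y/\lambda_D$. Since $\int u_z(\theta)\dd z=1$, for fixed $\theta$ and $\eta$ and large $D$ we have
$$\bigl|\EE[F_D\Lambda_\theta]-\EE[F_D\Lambda_{P_{V_D}\theta}]\bigr|\le\eta+C_\eta\lambda_D^{-L}n_D\tau_D^j.$$
Along a subsequence, $V_D$ converges to some $V$ and $F_D$ has a profile $G$, with $|G|\le1$. By \eqref{eq:slow} and Lemma~\ref{lem:limit}, $G$ satisfies \eqref{eq:ridge}, so it is a $\kappa$-ridge function. Doing this for each of the $T$ trees and adding the profiles, we obtain an element of $\mathcal R^T_\kappa$.

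\emph{Nonnegative weights.} Apply Lemma~\ref{lem:gate} to every gate, with $\lambda=\lambda_D$ and with $\epsilon$ sufficiently small in terms of $n_D$. We obtain a finite sum
$$\tilde E_D=\sum_ia_ib(\psi^i),\qquad a_i\ge0,\qquad\sum_ia_i\le C\lambda_D^{-L}n_D,\qquad|\tilde E_D-E_D|\le C\lambda_D(E_D+1),$$
where the $\psi^i$ are additive maps into $\R^L$. The last estimate uses the nonnegativity of the weights. Let $V_i$ be the subspace given by Proposition~\ref{pro:key} for $\psi^i$. On the product of the Grassmannian of $\kappa$-dimensional subspaces with $\R^K$, define a measure $\nu_D$ by
$$\int f\dd\nu_D:=\sum_ia_i\,\EE\bigl[b(\psi^i)f(V_i,S_D)\bigr].$$
For every $R$, the integral $\int e^{R|s|}\dd\nu_D=\EE[\tilde E_De^{R|S_D|}]$ is bounded. Along a subsequence, $\nu_D$ therefore converges to a finite measure $\nu$, against all continuous functions of at most exponential growth. We may assume that $\tilde E_D$ has a profile $G$. The second marginal of $\nu$ is then $G\gamma$.

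Fix $\theta$, take $R\geq\max(1,|\theta|)$, and let $\chi$ be a continuous function on the Grassmannian with $|\chi|\le1$. Summing \eqref{eq:key} with the coefficients $a_i$, we get
$$\Bigl|\int\chi(V)\bigl(\mathrm e_\theta(s)-\mathrm e_{P_V\theta}(s)\bigr)\dd\nu_D\Bigr|\le2\,\EE[\tilde E_D\Xi_D]+\eta\,\EE[\tilde E_D\Lambda_\theta]+C_\eta\lambda_D^{-L}n_D\tau_D^j.$$
Letting $D\to\infty$ and then $\eta\to0$ shows that the same integral with respect to $\nu$ vanishes. Disintegrate $\nu$ as $\nu_V({\rm d}s)\,\varpi({\rm d}V)$. For $\varpi$-almost every $V$, the measure $\nu_V$ has all exponential moments and
$$\int e^{\theta\cdot s}\dd\nu_V=e^{|\theta-P_V\theta|^2/2}\int e^{P_V\theta\cdot s}\dd\nu_V,$$
first for all rational $\theta$ and then, by continuity, for all $\theta$. By uniqueness of the Laplace transform, $\nu_V$ is the product of a measure $\nu_V'$ on $V$ and the standard Gaussian measure on $V^\perp$.

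It remains to deduce that $G\in\mathcal R^+_\kappa$. For $0<a<1$, apply to $G\gamma$ the Ornstein--Uhlenbeck kernel $s\mapsto as+\sqrt{1-a^2}\,N$, where $N$ has law $\gamma$. The result is $G_a\gamma$, where $G_a\in L_2(\gamma)$ and $\|G_a-G\|_\gamma\to0$ as $a\to1$. The product form of $\nu_V$ gives
$$G_a(s)=\iint(1-a^2)^{-\kappa/2}\exp\Bigl(\frac{|P_Vs|^2}2-\frac{|P_Vs-az|^2}{2(1-a^2)}\Bigr)\nu_V'({\rm d}z)\,\varpi({\rm d}V).$$
The integrand is a nonnegative $\kappa$-ridge function of $s$, and it is bounded uniformly for $|z|\le R$. The integral over $|z|\le R$ thus belongs to the closed convex cone $\mathcal R^+_\kappa$. As $R\to\infty$, it increases to $G_a$ and so converges in $L_2(\gamma)$. Hence $G_a\in\mathcal R_\kappa^+$, and therefore $G\in\mathcal R_\kappa^+$.
\end{proof}

\subsection{The hierarchy of levels}
Let $n^\bullet_L(D,\epsilon)$ be the least $n$ such that some function in $\mathcal N_L^\bullet(n)$ approximates $g(S_D)$ with error at most $\epsilon$.

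\begin{corollary}\label{cor:order}
If $\epsilon>e_L^\bullet$, then $n_L^\bullet(D,\epsilon)=O(1)$ as $D\to\infty$. If $L<\kappa\le K$ and $e_\kappa^\bullet<\epsilon<e^\bullet_{\kappa-1}$, then
$$n_L^\bullet(D,\epsilon)=\Theta\bigl(D^{(\kappa-L)/2}\bigr).$$
In particular, let $0\le g\le1$ have compact support and $\|g\|_\gamma>0$. Then there is $\epsilon_0>0$, depending only on $g$ and $\bullet$, such that $n_L^\bullet(D,\epsilon)=\Theta(D^{(K-L)/2})$ for all $L<K$ and $0<\epsilon<\epsilon_0$. In the probabilistic case it is enough that the support of $g$ contains no line.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:main}(i). If the lower bound failed, we would have $n^\bullet_L(D,\epsilon)=o(D^{(\kappa-L)/2})$ along a subsequence. Theorem~\ref{thm:main}(ii), with $\kappa-1$ in place of $\kappa$, would then give $\epsilon\ge e^\bullet_{\kappa-1}$. In the last two claims $e_K^\bullet=0$, and $\epsilon_0:=e^\bullet_{K-1}$ is positive by Proposition~\ref{pro:strict}.
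\end{proof}

\begin{remark}\label{rmk:collapse}
The hierarchy needs either nonnegative weights or a bound on the number of trees. Each $\mathrm e_\theta$ is a $1$-ridge function, so $\bigcup_T\mathcal R_1^T$ is dense in $L_2(\gamma)$. By Theorem~\ref{thm:main}(i), signed networks with one level reach any error $\epsilon>0$ with numbers of trees and rules that do not grow with $D$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main}(ii) applies to arbitrary measurable inner functions. For nonnegative outer weights it uses only that their sum is at most $n_D$. The lower bounds therefore also hold for the $\ell_1$-norm of the outer weights, whatever the size of the individual weights.
\end{remark}

\begin{remark}\label{rmk:inner}
Suppose that the functions $\sqrt D\,\phi_d$ have a common Lipschitz constant. The step functions in Proposition~\ref{pro:upper} can then be chosen with a bounded number of jumps. Each agrees with its Schoenberg spline outside a set of measure $O(1/N_\ell)$, so $N_\ell=O(D)$ suffices, and there are $O(D^2)$ inner weights. For $\kappa-L\ge4$, Corollary~\ref{cor:order} thus gives the exact order of the total number of nonzero parameters.
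\end{remark}

\section{Example: conjunctions of block averages}\label{sec:example}
Let $D=Kk$, split the variables into $K$ blocks $J_1,\ldots,J_K$ of size $k$, and consider the normalized block averages
$$S_i(x):=\sqrt{\frac{12}k}\sum_{d\in J_i}\Bigl(x_d-\frac12\Bigr),\qquad i=1,\ldots,K.$$
They form a balanced sequence. The function
$$f(x):=\prod_{i=1}^K\max\bigl(0,1-|S_i(x)|\bigr)$$
expresses the condition that every block average is close to its mean. It is a single rule of a tree with $K$ levels and degrees one. Indeed, for an integer $a\ge\sqrt{3k}$, the features $y_i=(S_i+a)/(2a)$ are of the form \eqref{eq:inner} with $N_i=2$, and the $i$-th factor of $f$ equals $B_{2a+1,1,a+1}(y_i)$. This network has $O(D)$ nonzero parameters.

By Corollary~\ref{cor:order}, a probabilistic network with $L<K$ levels needs $\Theta(D^{(K-L)/2})$ rules to approximate $f$ with a sufficiently small fixed error. The same holds for the indicator of the event that all $S_i\ge0$, since an orthant contains no line. For $K=6$, the orders for $L=1,\ldots,6$ are
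$$D^{5/2},\qquad D^2,\qquad D^{3/2},\qquad D,\qquad D^{1/2},\qquad1.$$
As $K$ is arbitrary, no fixed number of levels can simulate all probabilistic networks with an overhead bounded by a fixed power of $D$.

\section{Conclusion}\label{sec:conclusion}
In this paper we computed the high-dimensional limit of the best error of ExSpliNet on functions of balanced additive features. The limit depends on the number of levels $L$ and on the number of rules $D^\alpha$ only through $L+\lfloor2\alpha\rfloor$, provided that $2\alpha$ is not an integer. Multivariate outer functions therefore give a provable advantage over univariate ones, both for probabilistic networks and for signed networks of fixed width. Up to a constant factor, the digit encoding is the best way in which inner functions can compensate for missing levels.

Several questions remain open. Our lower bounds require gates of degree at least one and a bound on the outer weights, so they do not cover hard splits. The number of features $K$ is fixed, and we have not tracked the dependence of the constants on it. The inputs are independent, which is essential for the proof of Proposition~\ref{pro:key}. Finally, when the number of rules is a constant multiple of a power of $\sqrt D$, we only locate the error between two consecutive steps. It would be interesting to compute the transition between them.

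\end{document}
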